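# Sharp limits for recognizing unused inputs with monotone HSIC sensitivity indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suitable kernels make the Hilbert–Schmidt Independence Criterion (HSIC) monotone under marginalization, which yields sensitivity indices in $[0,1]$ for dependent inputs. We determine how well such indices can recognize inputs that a model does not use. We allow all kernels with integrable diagonal that are monotone and detect dependence, including kernels designed for the joint law of the $p\ge3$ inputs. For every input law and every $\varepsilon>0$, there are kernels for which an unused input never has total index above $(1-2/p)^2+\varepsilon$. For a generic smooth density, in the sense of Baire category, no such kernels achieve a bound below $(1-2/p)^2$. When a model uses a single input, the optimal guarantee for its first-order index is $4(p-1)/p^2$. For an arbitrary group of used inputs, it is asymptotically $4/\binom{p}{\lfloor p/2\rfloor}$. Finally, with augmented Gaussian kernels and inputs that have a joint density, the worst-case total index of an unused input is one unless that input is independent of the others.

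## 1. Introduction

One purpose of global sensitivity analysis (GSA) is to simplify a model
$$Y=f(X),\qquad X=(X_1,\dots,X_p),$$
by finding inputs that can be discarded. The clearest candidate is an input that $f$ does not use. Its total Sobol' index is zero, even when the inputs are dependent. Its Shapley effect can be positive [9], a defect that motivated the indices of [8].

The HSIC [7] was brought into GSA by Da Veiga [4], who later gave an ANOVA decomposition of it for independent inputs [5]. Larsen and Alexanderian [12] removed the independence assumption from the resulting indices. They proved that products of augmented Gaussian kernels give *monotonicity under marginalization*,
$$\operatorname{HSIC}(X_A,Y)\le \operatorname{HSIC}(X_B,Y)\quad\text{for }A\subseteq B\subseteq[p]:=\{1,\dots,p\},\tag{1.1}$$
for every input law. The first-order and total indices
$$\mathbb F_A(Y)=\frac{\operatorname{HSIC}(X_A,Y)}{\operatorname{HSIC}(X,Y)},\qquad \mathbb T_A(Y)=1-\mathbb F_{\sim A}(Y),\tag{1.2}$$
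where $\sim A=[p]\setminus A$, therefore lie in $[0,1]$. In [12] they are interpreted as shares of influence and applied to model reduction.

This interpretation calls for a converse to (1.1). If $Y$ is a function of $X_A$, then $X_A$ should receive the whole share, or at least a definite part of it. We ask how large a part can be guaranteed when the kernels may be chosen freely.

The closest negative result that we know is due to Liu and Ruan [13]. For each radial kernel in Schoenberg's class, they construct a law for which maximizing the HSIC over subsets misses a relevant variable. Their examples exploit a failure of monotonicity, and the law is chosen after the kernel. Here monotonicity holds, and the kernels are chosen after the law. Unlike the hardness of conditional independence testing [14], our obstruction involves no sampling. It does not affect measures built directly from conditional laws, such as that of [2].

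Call a family of kernels *admissible* if its members have integrable diagonal, detect dependence, and satisfy (1.1); see Definition 2.1. This article makes three contributions.

- **A zero–one law for the kernels of [12]** (Section 3). Suppose that $X$ has a density on $\mathbb R^p$. For any bandwidths, the supremum of $\mathbb T_i(Y)$ over models that do not use $X_i$ is zero if $X_i$ is independent of the other inputs, and one otherwise.

- **The exact optimum over all admissible kernels** (Section 4). Take $m\ge2$ subsets $A$, none contained in another. For every input law, admissible kernels can guarantee any share below
$$\frac{4(m-1)}{m^2}$$
to each of these groups $X_A$ whenever it determines $Y$. For a generic smooth density, no larger share can be guaranteed. In particular, the optimal bound on the total index of an unused input is $(1-2/p)^2$, which tends to one with the dimension.

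- **The asymptotic optimum for all subsets at once** (Section 5). The best share that can be guaranteed for every input law is $(4+o(1))/\binom p{\lfloor p/2\rfloor}$.

All of these are worst-case statements about population values. Section 6 gives two explicit examples, and Section 7 discusses the scope of the results.

## 2. Mathematical Preliminaries

We first fix the class of kernels and then translate the problem into one about operators.

### 2.1. Problem setup and admissible kernels

Inputs and outputs take values in real separable Hilbert spaces, and no input is almost surely constant. Let $\mu$ be the law of $X$. We write $P_A$ for conditional expectation given $X_A$, regarded as an orthogonal projection on $L^2(\mu)$.

Each nonempty $A\subseteq[p]$ carries a measurable kernel $k_A$ with a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_A$. Each output $Y$ carries a bounded, continuous, characteristic kernel $\ell$, chosen by a fixed rule that may depend on the law of $Y$. If $(u_r)$ and $(\psi_s)$ are orthonormal bases of the two RKHSs, then
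$$\operatorname{HSIC}(X_A,Y)=\sum_{r,s}\operatorname{Cov}\big(u_r(X_A),\psi_s(Y)\big)^2.$$

**Definition 2.1.** A family $\mathbf k=(k_A)$ is *admissible* for $\mu$ if the following hold.

1. **Integrability:** $\mathbb E\,k_A(X_A,X_A)<\infty$ for every $A$.
2. **Detection:** for any random variable $Y$ defined jointly with $X$, $\operatorname{HSIC}(X_A,Y)=0$ implies that $X_A$ and $Y$ are independent.
3. **Monotonicity:** (1.1) holds for every model $Y=f(X)$.

The first condition is the usual moment assumption [5, Assumption 2]. The kernels may depend on $\mu$ and need not be products.

If $\Phi_i$ is a feature map of a Gaussian kernel with bandwidth $\sigma_i$, the *augmented Gaussian kernel* is
$$k_i^*(x,x')=1+\big\langle\Phi_i(x)-\mathbb E\Phi_i(X_i),\ \Phi_i(x')-\mathbb E\Phi_i(X_i)\big\rangle .$$
The products $k_A^*=\prod_{i\in A}k_i^*$ are bounded and characteristic, and they form an admissible family [12, Theorems 2.7, 3.6 and 3.7].

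**Definition 2.2.** For a collection $\mathcal A$ of nonempty subsets of $[p]$, the *guaranteed share* of $\mathbf k$ is
$$c(\mathbf k,\mathcal A)=\inf\{\mathbb F_A(Y):A\in\mathcal A,\ Y=f(X_A)\text{ not almost surely constant}\}.$$
Its supremum over all families admissible for $\mu$ is denoted by $c^*(\mu,\mathcal A)$.

### 2.2. The HSIC as a quadratic form

For a positive operator $R$ on $L^2(\mu)$, put $|g|_R=\langle g,Rg\rangle^{1/2}$. A kernel $k_A$ with integrable diagonal defines a positive operator $R_A$ by
$$|g|_{R_A}^2=\sum_r\operatorname{Cov}\big(u_r(X_A),g(X)\big)^2=\big\|\mathbb E[(g(X)-\mathbb Eg)\,k_A(X_A,\cdot)]\big\|_{\mathcal H_A}^2.\tag{2.1}$$
It satisfies $\operatorname{tr}R_A\le\mathbb E\,k_A(X_A,X_A)$, $R_A1=0$, and $R_A=P_AR_AP_A$. Moreover,
$$\operatorname{HSIC}(X_A,Y)=\sum_s\big|\mathbb E[\psi_s(Y)\mid X]\big|_{R_A}^2.\tag{2.2}$$

The first lemma passes from kernels to operators. Its proof replaces a random output by deterministic ones, in the spirit of [6].

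**Lemma 2.3.** *Let $\mu$ have a density on $\mathbb R^p$, let $\mathbf k$ be admissible, and put $R=R_{[p]}$.*

*(a) Every bounded nonconstant $g$ satisfies $|g|_R>0$.*

*(b) Fix a nondegenerate law $\nu$ on $\mathbb R$. If $\mathbb F_A(Y)\ge c$ for every model $Y=f(X_A)$ with law $\nu$, then*
$$c\,|P_Ag|_R^2\le|g|_{R_A}^2\le|g|_R^2\qquad\text{for all }g\in L^2(\mu).$$

*Proof.* (a) For small $\varepsilon>0$, take a binary $Y$ with $\mathbb P(Y=1\mid X)=\frac12+\varepsilon g(X)$. It is not independent of $X$, and (2.2) shows that $\operatorname{HSIC}(X,Y)$ is a multiple of $|g|_R^2$.

(b) Write $\nu=\alpha\nu_1+(1-\alpha)\nu_0$ with $0<\alpha<1$ and probability measures $\nu_0\ne\nu_1$. Let $g$ be a bounded centered function of $x_B$, and choose $\varepsilon>0$ with $\varepsilon\|g\|_\infty\le\min(\alpha,1-\alpha)$. Let $g_n$ be the conditional expectation of $g$ given the dyadic cube of side $2^{-n}$ that contains $X_B$.

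The law of $X_B$ has no atoms. We can therefore choose $Y_n=f_n(X_B)$ whose conditional law on each such cube is $\nu+\varepsilon g_n(\nu_1-\nu_0)$. Every $Y_n$ has law $\nu$, so all of them carry the same output kernel. Testing against indicators of dyadic cubes gives the weak convergence
$$\psi_s\circ f_n\rightharpoonup\int\psi_s\,d\nu+\varepsilon g\int\psi_s\,d(\nu_1-\nu_0)\quad\text{in }L^2(\mu).$$
For any subset $D$, the operator $R_D$ is compact. The $s$th term of (2.2) is at most $\|R_D\|\int\psi_s^2\,d\nu$, which is summable in $s$. Hence
$$\operatorname{HSIC}(X_D,Y_n)\to K|g|_{R_D}^2,\qquad K=\varepsilon^2\sum_s\Big(\int\psi_s\,d(\nu_1-\nu_0)\Big)^2>0.$$
With $B=[p]$, monotonicity gives $|g|_{R_A}\le|g|_R$. With $B=A$, the hypothesis gives $c|g|_R^2\le|g|_{R_A}^2$. By continuity, these inequalities extend to $L^2(\mu)$ and to the range of $P_A$, respectively. Apply the second one to $P_Ag$. ∎

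For the converse we use shorted operators [1].

**Lemma 2.4.** *Let $\mu$ be arbitrary, and let $R$ be a positive trace-class operator whose null space consists of the constants. Suppose that for each nonempty $A$ there is $c_A>0$ with $c_A|P_Ag|_R^2\le|g|_R^2$ for all $g$. Then some admissible family satisfies $\mathbb F_A(Y)\ge c_A$ for every $A$ and every nonconstant $Y=f(X_A)$.*

*Proof.* Let $\Pi_A$ be the projection onto $(R^{1/2}\ker P_A)^\perp$, and set $R_A=R^{1/2}\Pi_AR^{1/2}$. Then
$$|g|_{R_A}=\inf_{v\in\ker P_A}|g+v|_R.$$
Thus $R_A$ increases with $A$, $R_{[p]}=R$, and
$$|g|_{R_A}^2\ge c_A|P_Ag|_R^2.\tag{2.3}$$
The operator $R_A$ vanishes on constants and on $\ker P_A$. Its orthonormal eigenfunctions $e_r$ with eigenvalues $t_r>0$ are therefore centered functions of $x_A$. Since $\sum t_r<\infty$, we may choose versions for which $\sum t_re_r^2$ is finite everywhere. The kernel
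$$k_A(x,x')=1+\sum_rt_re_r(x)e_r(x')$$
has integrable diagonal, and its operator (2.1) is $R_A$.

Monotonicity and the bound on $\mathbb F_A$ now follow from (2.2) and (2.3). If $\operatorname{HSIC}(X_A,Y)=0$, then (2.3) makes every $\mathbb E[\psi_s(Y)\mid X_A]$ constant. Since $\ell$ is characteristic, $X_A$ and $Y$ are independent. ∎

It is convenient to replace projections by reflections, using a standard calculation.

**Lemma 2.5.** *Let $P$ be an orthogonal projection, $U=2P-I$, $R\ge0$, and $\lambda\ge1$. Then*
$$\frac{4\lambda}{(1+\lambda)^2}|Pg|_R^2\le|g|_R^2\ \text{ for all }g\quad\Longleftrightarrow\quad|Ug|_R^2\le\lambda|g|_R^2\ \text{ for all }g.$$

*Proof.* Put $g=u+tv$ with $Pu=u$, $Pv=0$, and $t\in\mathbb R$. Each inequality says that a quadratic polynomial in $t$ is nonnegative. In both cases, the discriminant condition is $|\langle u,Rv\rangle|\le\frac{\lambda-1}{\lambda+1}|u|_R|v|_R$. ∎

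## 3. Unused inputs under augmented Gaussian kernels

We begin with the kernels of [12]. The proof below adapts the classical argument that the Fock space has only constant multipliers; see [15] for background.

**Theorem 3.1.** *Let $X$ have a density on $\mathbb R^p$, $p\ge2$, and use the kernels $k_A^*$ with any bandwidths $\sigma_1,\dots,\sigma_p$. For every $i$ and every nondegenerate law $\nu$ on $\mathbb R$,*
$$\sup\{\mathbb T_i(Y):Y=f(X_{\sim i})\text{ has law }\nu\}=\begin{cases}0&\text{if }X_i\text{ is independent of }X_{\sim i},\\1&\text{otherwise.}\end{cases}$$

*Proof.* Put $A=[p]\setminus\{i\}$ and $R=R_{[p]}$. Suppose first that $X_i$ is independent of $X_A$. For a function $g$ of $x_A$, the expectation in (2.1) for the full kernel factors, and its factor $\mathbb E\,k_i^*(X_i,\cdot)$ has norm one. Thus $|g|_R=|g|_{R_A}$, and $\mathbb T_i(Y)=0$.

Now suppose that the supremum is $1-c$ with $c>0$. We prove independence. Fix $v\in\mathcal H_i$ and put $\theta=\mathbb E[v(X_i)\mid X_A]$. For $u\in\mathcal H_A$ and $g$ in the range of $P_A$, Lemma 2.3 gives
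$$|\operatorname{Cov}(u\theta,g)|=|\operatorname{Cov}(uv,g)|\le\|u\|\,\|v\|\,|g|_R\le c^{-1/2}\|u\|\,\|v\|\,|g|_{R_A}.$$
By (2.1) and the Riesz representation theorem, there is $w\in\mathcal H_A$ with $\|w\|\le c^{-1/2}\|u\|\|v\|$ and $\operatorname{Cov}(w,g)=\operatorname{Cov}(u\theta,g)$ for all such $g$. Hence $u\theta-w$ is almost surely constant.

The kernels are bounded and $1\in\mathcal H_A$. It follows that $u\theta$ agrees almost surely with an element of $\mathcal H_A$ of norm at most $K\|u\|$, where $K$ does not depend on $u$. Iterating from $u=1$ gives $h_n\in\mathcal H_A$ with
$$h_n=\theta^n\ \text{almost surely},\qquad\|h_n\|\le K^n\|1\|.$$

The Gaussian feature map
$$\Phi_j(x)=\big(e^{-x^2/2\sigma_j^2}\,x^r/(\sigma_j^r\sqrt{r!})\big)_{r\ge0}$$
extends to an entire $\ell^2$-valued function. Augmentation and tensor products preserve this property. Each $h\in\mathcal H_A$ therefore extends to an entire function on $\mathbb C^A$, with $|h(\zeta)|\le C_\zeta\|h\|$.

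We have $h_n=h_1^n$ on a subset of $\mathbb R^A$ of positive Lebesgue measure, and hence on $\mathbb C^A$. Consequently $|h_1(\zeta)|^n\le C_\zeta K^n\|1\|$ for all $n$, so $|h_1|\le K$ everywhere. By Liouville's theorem, $\theta$ is constant. This holds for every $v$ in a basis of $\mathcal H_i$, and $k_i^*$ is characteristic. Thus $X_i$ is independent of $X_A$. ∎

## 4. The optimal guaranteed share

Theorem 3.1 leaves open whether other kernels do better. We now construct kernels that do, and then show that their guarantee is optimal.

### 4.1. Kernel construction

**Proposition 4.1.** *For every input law $\mu$ and every collection $\mathcal A=\{A_1,\dots,A_m\}$ with $m\ge2$,*
$$c^*(\mu,\mathcal A)\ge\frac{4(m-1)}{m^2}.$$

*Proof.* Let $W$ be the free product of $m$ groups of order two, with generators $s_1,\dots,s_m$. The reflections $U_j=2P_{A_j}-I$ define a unitary representation $w\mapsto U_w$ of $W$. There are $m(m-1)^{n-1}$ reduced words of length $n\ge1$. Thus $\tau=\sum_w\lambda^{-|w|}$ is finite for any fixed $\lambda>m-1$. On positive trace-class operators, define
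$$\mathcal W(S)=\sum_{w\in W}\lambda^{-|w|}U_wSU_w^*,\qquad\Psi(S)=\frac1{2^{p+1}\tau}\sum_{B\subseteq[p]}P_BSP_B.$$
Then $\operatorname{tr}\Psi(\mathcal W(S))\le\frac12\operatorname{tr}S$. Choose a positive trace-class $S_0$ whose null space consists of the constants, and put
$$S=\sum_{n\ge0}(\Psi\mathcal W)^n(S_0),\qquad R=\mathcal W(S).$$
All the operators $P_B$ and $U_w$ fix the constants, so $R1=0$. Also $R\ge S=S_0+\Psi(R)$. Hence $R$ satisfies the hypotheses of Lemma 2.4, with $c_B=(2^{p+1}\tau)^{-1}$ for every $B$.

Multiplication by $s_j$ changes word length by one, so
$$U_jRU_j=\sum_w\lambda^{-|s_jw|}U_wSU_w^*\le\lambda R.$$
By Lemma 2.5, we may take $c_{A_j}=4\lambda/(1+\lambda)^2$. Let $\lambda$ decrease to $m-1$. ∎

### 4.2. A finite obstruction

In this subsection and the next, fix $m\ge3$ and $1<\lambda<m-1$.

The idea of the matching bound is as follows. Suppose that products of $n$ reflections move a unit vector $g$ to $N$ orthogonal vectors. If each reflection changes $|\cdot|_R^2$ by a factor of at most $\lambda$, then $\operatorname{tr}R\ge N\lambda^{-n}|g|_R^2$. When $N$ grows almost like $(m-1)^n$, this forces $|g|_R$ to be small.

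We realize this on a finite set. One subset $O$ is reserved for attaching the construction to a given density, so the words we use must not return to it.

**Lemma 4.2.** *For every $\varepsilon>0$, there exist a finite set $Z$ with the uniform probability measure, involutions $s_1,\dots,s_m$ of $Z$, a set $O\subset Z$ of measure $a>0$, a centered function $g_0$ with $|g_0|=\mathbf 1_O$, and integers $n,N$ with $\lambda^{n+1}\le\varepsilon aN$, such that:*

*(i) $g_0\circ s_j=g_0$ for $j\ne2$;*

*(ii) there are $N$ words $j_1\cdots j_n$ for which the functions $g_t=g_{t-1}\circ s_{j_t}$, $1\le t\le n$, all vanish on $O$, and the $N$ terminal functions $g_n$ are pairwise orthogonal.*

*Proof.* Let $\mathcal T_r$ consist of the empty word $o$ and all words over $\{1,\dots,m\}$ of length at most $r$ that begin with $2$ and have no equal adjacent letters. Let $s_j$ act on $\mathcal T_r$ by deleting the last letter if that letter is $j$. Otherwise, $s_j$ appends $j$ if the result lies in $\mathcal T_r$, and fixes the word if it does not. These maps are involutions, and $s_jo=o$ for $j\ne2$.

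Choose $L$ with $(m-1)^L-1>\lambda^L$, and let $n=1+bL$, where $b$ will be large. Set
$$Z=\mathcal T_{2L}\times\{-1,1\}^{\mathcal T_n},\qquad s_j(y,\omega)=(s_jy,\omega\circ s_j).$$
The functions $g_{u,v}(y,\omega)=\mathbf 1\{y=u\}\,\omega(v)$ are centered and pairwise orthogonal, and $g_{u,v}\circ s_j=g_{s_ju,s_jv}$. Take $g_0=g_{o,o}$ and $O=\{y=o\}$. Then (i) holds, and $a=1/|\mathcal T_{2L}|$ does not depend on $b$.

A word $j_1\cdots j_n\in\mathcal T_n$ defines a walk in $\mathcal T_{2L}$ by $u_0=o$ and $u_t=s_{j_t}u_{t-1}$. We have $g_t=g_{u_t,\,j_1\cdots j_t}$, so distinct words give orthogonal terminal functions. It remains to count walks that never return to $o$.

The first step appends a letter. A deletion cannot directly follow an appending step, because adjacent letters differ. The maximal run of deletions that ends at a first return must therefore follow a step that fixes a nonempty word. Only nonempty words of length $2L$ can be fixed, so this run has length $2L$.

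Divide the steps after the first into $b$ blocks of length $L$. A run of $2L$ deletions contains a whole block. Given the earlier letters, at most one of the $(m-1)^L$ choices for a block consists entirely of deletions. Hence at least $N=((m-1)^L-1)^b$ walks never return. Finally, $\lambda^{n+1}/N\to0$ as $b\to\infty$. ∎

### 4.3. Embedding the obstruction in a smooth density

Let $\mathcal D$ be the set of smooth probability densities on $\mathbb R^p$ that vanish at infinity together with all their derivatives. It is complete in the metric
$$d(\rho,\rho')=\|\rho-\rho'\|_1+\sum_{s\ge0}2^{-s}\min\{1,\|\rho-\rho'\|_{C^s}\}.$$
Its compactly supported members are dense, as one sees by cutting off and renormalizing.

Fix an *antichain* $A_1,\dots,A_m$, that is, subsets none of which contains another. Write $P_j=P_{A_j}$ and $U_j=2P_j-I$, adding a superscript to indicate the density when needed. Put $C=A_1\cap A_2$ and choose $i_0\in A_1\setminus A_2$. For any probability density $\rho$, smooth or not, define
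$$\chi(x)=\mathbf 1\{x_{i_0}\ge0\},\qquad\chi_\rho=\chi-P_C^\rho\chi.$$
Let $\mathcal R(\rho)$ be the set of positive operators on $L^2(\rho)$ such that
$$\operatorname{tr}R\le1,\qquad|U_jg|_R^2\le\lambda|g|_R^2\quad\text{for all }j\text{ and }g.$$
These operators satisfy $|g|_R\le\|g\|_{L^2(\rho)}$. We will show that
$$\beta(\rho)=\sup_{R\in\mathcal R(\rho)}|\chi_\rho|_R$$
vanishes for generic $\rho$.

Two elementary estimates will be used. If $g$ and $\bar g$ are bounded by $K$, and $\bar g$ depends only on $x_A$, then
$$\|P_Ag-\bar g\|_2^2=\mathbb E[(g-\bar g)(P_Ag-\bar g)]\le2K\sup_{|\phi|\le1}\mathbb E[(g-\bar g)\phi(X_A)].\tag{4.1}$$
Taking for $\bar g$ a version of $P_A^{\rho'}g$ that is bounded by $K$ gives
$$\|P_A^\rho g-P_A^{\rho'}g\|_{L^2(\rho)}\le2K\|\rho-\rho'\|_1^{1/2}.\tag{4.2}$$

**Lemma 4.3.** *The function $\beta$ is upper semicontinuous with respect to the $L^1$ distance.*

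*Proof.* Let $\rho_n\to\rho$ in $L^1$. After passing to a subsequence, choose $R_n\in\mathcal R(\rho_n)$ so that $|\chi_{\rho_n}|_{R_n}$ tends to the upper limit of $\beta(\rho_n)$.

The maps $V_ng=g\sqrt{\rho_n}$ and $Vg=g\sqrt\rho$ are isometries into $L^2(\mathbb R^p)$. Along a further subsequence, $V_nR_nV_n^*$ converges in the weak operator topology to a positive operator $\widetilde R$. By Fatou's lemma, $\operatorname{tr}\widetilde R\le1$. Put $R=V^*\widetilde RV$.

For a bounded Borel function $g$, we have $V_ng\to Vg$ in norm, and hence $|g|_{R_n}\to|g|_R$. Together with (4.2), this gives
$$|U_j^\rho g|_R=\lim|U_j^{\rho_n}g|_{R_n}\le\sqrt\lambda\,|g|_R,\qquad|\chi_\rho|_R=\lim|\chi_{\rho_n}|_{R_n}.$$
Bounded functions are dense, so $R\in\mathcal R(\rho)$. The claim follows. ∎

**Lemma 4.4.** *For every $\varepsilon>0$, the set $\{\rho\in\mathcal D:\beta(\rho)<\varepsilon\}$ is dense in $\mathcal D$.*

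*Proof.* Let $\rho_0\in\mathcal D$ be supported in $[-r,r]^p$, with $r$ an integer, and let $0<\delta<1$. Fix the objects given by Lemma 4.2, with
$$\lambda^{n+1}\le\delta^2aN.\tag{4.3}$$
We will add to $\rho_0$ a component of mass $\delta$ that carries this finite system.

*Step 1: the encoding.* Let $M\ge|Z|$ be an integer, and partition space into half-open grid cubes of side $1/M$. Let $q_0$ be the marginal density of $x_{A_1}$ under $\rho_0$, and let $q$ be its average over each grid cube. Then
$$\eta:=\|q-q_0\|_1+|Z|/M\to0\quad\text{as }M\to\infty.$$
The function $\chi_0=\chi-P_C^q\chi$ of $x_{A_1}$ may be taken constant on grid cubes. It satisfies $|\chi_0|\le1$ and $P_C^q\chi_0=0$.

Let $d_0(t),\dots,d_m(t)$ be the first $m+1$ base-$M$ digits of the fractional part of $Mt$. With $A_0=[p]$, put
$$D_l(x)=\sum_{i\in A_l}d_l(x_i)\pmod M,\qquad0\le l\le m.$$
Choose maps $e_l:Z\to\mathbb Z/M\mathbb Z$ such that $e_0$ is injective and, for $j\ge1$, the level sets of $e_j$ are the orbits $\{z,s_jz\}$.

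Define a density $\gamma$ by drawing $z$ uniformly from $Z$ and then making the following choices, independently given $z$.

- Choose the grid cube of $X_{A_1}$ according to $(1+g_0(z)\chi_0)q$. Place every other coordinate in $[r+1,r+1+1/M)$.
- For each $l$, choose $(d_l(X_i))_{i\in[p]}$ uniformly subject to $D_l(X)=e_l(z)$. When $l=1$ and $z\in O$, omit this constraint.

Finally, let $X$ be uniform in the small cube determined by these choices.

This is additive secret sharing, as in [3]: if $A_l\not\subseteq A$, then the digits $(d_l(X_i))_{i\in A}$ are uniform whatever $z$ is. For $A=A_j$ with $j\ge1$, this applies to every $l\ne j$.

Set $\rho=(1-\delta)\rho_0+\delta\gamma$. Expectations, projections and $L^2$ norms below refer to $\rho$. The two components have disjoint supports, and on the second, $D_0(X)$ determines $z$. For a function $\varphi$ on $Z$, let $\widehat\varphi$ equal $\varphi(z)$ on the second component and zero on the first. This lifting multiplies inner products by $\delta$.

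*Step 2: the reflections act as the involutions.* We claim that if $|\varphi|\le1$ and $\varphi$ vanishes on $O$, then
$$\|U_j\widehat\varphi-\widehat{\varphi\circ s_j}\|_2\le2\sqrt\eta,\qquad1\le j\le m.\tag{4.4}$$
Put $\psi=(\varphi+\varphi\circ s_j)/2$. The claim is equivalent to $\|P_j\widehat\varphi-\widehat\psi\|_2\le\sqrt\eta$.

Let $j\ge2$. Since $A_j\not\subseteq A_1$, the vector $X_{A_j}$ identifies the mixture component. On the second component, it also identifies the orbit $\{z,s_jz\}$ through $D_j$. Its conditional law is the same given $z$ as given $s_jz$. For the digits, this follows from Step 1. For the grid cube, it follows from Lemma 4.2(i) if $j\ge3$, and from $P_C^q\chi_0=0$ if $j=2$. Therefore $P_j\widehat\varphi=\widehat\psi$.

Let $j=1$. The set $O$ is invariant under $s_1$, so $\psi$ vanishes on $O$. For $z\notin O$, the conditional law of $X_{A_1}$ depends only on $e_1(z)$. Hence $P_1\widehat\varphi=P_1\widehat\psi$. The set
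$$G=\{x:D_1(x)\in e_1(Z)\}$$
depends only on $x_{A_1}$ and occupies a fraction at most $|Z|/M$ of each grid cube. It has probability at most $\eta$ under $\rho_0$, and also under $\gamma$ conditioned on $z\in O$.

Write $\psi=h\circ e_1$, with $h=0$ outside $e_1(Z)$. Then $h(D_1)$ is a function of $x_{A_1}$. It equals $\widehat\psi$ except on an event of probability at most $\eta$, where the difference is at most one. Thus $\widehat\psi$ lies within $\sqrt\eta$ of the range of $P_1$, which proves (4.4).

*Step 3: the link to $\chi_\rho$.* Given $z\in O$, the density of $X_{A_1}$ is exactly $(1+g_0(z)\chi_0)q$. The function $g_0$ has mean zero and mean square $a$. For bounded $\phi$, it follows that
$$\mathbb E[\widehat g_0\,\phi(X_{A_1})]=\delta a\int\phi\chi_0q.$$
On $G^c$, the marginal density of $X_{A_1}$ under $\rho$ is $(1-\delta)q_0+\delta aq$. Put
$$\kappa=\frac{\delta a}{1-\delta+\delta a}\in[\delta a,1],\qquad\bar g=\kappa\chi_0\mathbf 1_{G^c}.$$
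For $|\phi|\le1$, we obtain
$$\mathbb E[(\widehat g_0-\bar g)\phi(X_{A_1})]=\delta a\int_G\phi\chi_0q-\kappa(1-\delta)\int_{G^c}\phi\chi_0(q_0-q)\le\eta.$$
By (4.1), $\|P_1\widehat g_0-\bar g\|_2\le\sqrt{2\eta}$.

Under $\rho$, the set $G$ has probability at most $\delta+\eta$. The $A_1$-marginal of $\rho$ lies within $2\delta+\eta$ of $q$ in $L^1$, so (4.2) gives $\|\chi_\rho-\chi_0\|_2\le2\sqrt{2\delta+\eta}$. Combining these bounds,
$$\|\chi_\rho-\kappa^{-1}P_1\widehat g_0\|_2\le2\sqrt{2\delta+\eta}+\sqrt{\delta+\eta}+\kappa^{-1}\sqrt{2\eta}.\tag{4.5}$$

*Step 4: the trace bound.* Let $R\in\mathcal R(\rho)$. The $N$ lifted terminal functions are orthogonal, with squared norm $\delta a$. Since $\operatorname{tr}R\le1$, one of them satisfies $|\widehat g_n|_R^2\le\delta a/N$.

Along its word, $g_{t-1}=g_t\circ s_{j_t}$, and $g_t$ vanishes on $O$ for $t\ge1$. By (4.4),
$$|\widehat g_{t-1}|_R\le\sqrt\lambda\,|\widehat g_t|_R+2\sqrt\eta.$$
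Iterating, and using $P_1=(I+U_1)/2$, we get
$$|P_1\widehat g_0|_R\le\sqrt\lambda\,|\widehat g_0|_R\le\lambda^{(n+1)/2}\big(\sqrt{\delta a/N}+2n\sqrt\eta\big).$$
This bound is uniform in $R$, and $n,N,a,\kappa$ do not depend on $M$. With (4.3) and (4.5), it gives
$$\limsup_{M\to\infty}\beta(\rho)\le2\sqrt{2\delta}+\sqrt\delta+\sqrt{\frac{\lambda^{n+1}}{\delta aN}}<5\sqrt\delta.$$
Fix $M$ so that $\beta(\rho)<5\sqrt\delta$.

*Step 5: smoothing.* Choose $i_1\notin A_1$. Mollify $\gamma$ slightly, keeping its support inside $\{x_{i_1}>r\}$. By Lemma 4.3, we can do so while keeping $\beta<5\sqrt\delta$.

For $\Lambda>1$, apply to coordinate $i_1$ the homeomorphism that fixes $t\le r$ and sends $t>r$ to $r+\Lambda(t-r)$. It preserves $\chi$ and the $\sigma$-algebra generated by each coordinate, so it preserves $\beta$. It fixes $\rho_0$ and turns the mollified $\gamma$ into a smooth, compactly supported density $\gamma_\Lambda$. For each $s$, we have $\|\gamma_\Lambda\|_{C^s}=O(1/\Lambda)$.

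Thus $\rho_\Lambda=(1-\delta)\rho_0+\delta\gamma_\Lambda$ belongs to $\mathcal D$, has $\beta(\rho_\Lambda)<5\sqrt\delta$, and satisfies
$$\limsup_{\Lambda\to\infty}d(\rho_\Lambda,\rho_0)\le2\delta+\sum_{s\ge0}2^{-s}\min\{1,\delta\|\rho_0\|_{C^s}\}.$$
The right side tends to zero with $\delta$. ∎

### 4.4. The sharp constant

We can now prove the main theorem.

**Theorem 4.5.** *Let $p\ge3$. There is a dense $G_\delta$ set $\mathcal E\subset\mathcal D$ of everywhere positive densities with the following property. For every $\rho\in\mathcal E$ and every antichain $\mathcal A$ with $m\ge2$ members,*
$$c^*(\rho,\mathcal A)=\min_\mu c^*(\mu,\mathcal A)=\frac{4(m-1)}{m^2}.$$
*The value is unchanged if the models in Definition 2.2 are required to have any prescribed nondegenerate output law on $\mathbb R$, with the input density $\rho\in\mathcal E$ fixed.*

*Proof.* Proposition 4.1 gives the lower bound. The upper bound is trivial for $m=2$.

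For each antichain with $m\ge3$, fix an ordering and a choice of $i_0$. For each rational $\lambda\in(1,m-1)$ and each $n$, the set $\{\beta<1/n\}$ is open and dense in $\mathcal D$ by Lemmas 4.3 and 4.4. The densities that are positive on $[-n,n]^p$ also form an open set, which is dense because we may mix with a Gaussian. Let $\mathcal E$ be the intersection of these countably many sets. It is dense by Baire's theorem.

Let $\rho\in\mathcal E$. Suppose that an admissible family guarantees a share $c>4(m-1)/m^2$ for all models with some fixed nondegenerate output law. Choose a rational $\lambda\in(1,m-1)$ with $4\lambda/(1+\lambda)^2\le c$.

By Lemmas 2.3(b) and 2.5, the operator $R=R_{[p]}/\operatorname{tr}R_{[p]}$ belongs to $\mathcal R(\rho)$. Since $\beta(\rho)=0$, we get $|\chi_\rho|_R=0$. But $\rho$ is positive, so $0<P_C\chi<1$ almost surely. Thus $\chi_\rho$ is bounded, centered and nonzero, which contradicts Lemma 2.3(a). ∎

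Applying the theorem to the complements of singletons, and then to the singletons, gives the following.

**Corollary 4.6.** *Let $p\ge3$ and $\rho\in\mathcal E$. With $\mathbf k$ ranging over admissible families and $Y$ over nonconstant models,*
$$\inf_{\mathbf k}\ \max_i\ \sup_{Y=f(X_{\sim i})}\mathbb T_i(Y)=\Big(1-\frac2p\Big)^2,\qquad\sup_{\mathbf k}\ \min_i\ \inf_{Y=f(X_i)}\mathbb F_i(Y)=\frac{4(p-1)}{p^2}.$$
*For an arbitrary input law, the first quantity is at most, and the second at least, the stated value.*

**Remark.** The constant $4(m-1)/m^2$ is the square of Kesten's spectral radius for the $m$-regular tree [11]. The obstruction comes from the finiteness of the trace. The operator $I-P_\emptyset$ commutes with every $P_A$ but has infinite trace when $X$ has a density. Using it for $R$ leads to the maximum mean discrepancy indices of [5], whose total version does vanish on unused inputs.

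## 5. Arbitrary groups of inputs

In model reduction, the number of used inputs is generally unknown. We therefore consider the collection $\mathcal A_p$ of all nonempty subsets. Proposition 4.1 gives a share of order $2^{-p}$. Treating whole chains of subsets together gains a factor of order $\sqrt p$ and reaches the optimal leading constant.

**Theorem 5.1.** *Put $w_p=\binom p{\lfloor p/2\rfloor}$. As $p\to\infty$,*
$$\inf_\mu c^*(\mu,\mathcal A_p)=\frac{4+o(1)}{w_p}\sim\sqrt{8\pi p}\;2^{-p}.$$
*Every $\rho\in\mathcal E$ satisfies $c^*(\rho,\mathcal A_p)<4/w_p$.*

*Proof.* For the upper bound, apply Theorem 4.5 to the subsets of size $\lfloor p/2\rfloor$.

For the lower bound, let $\mu$ be arbitrary. Let $\mathcal C$ be a uniformly random maximal chain $\emptyset=C_0\subset\dots\subset C_p=[p]$. With the convention $P_{C_{-1}}=0$, define
$$V_{\mathcal C}=\sum_{t=0}^p(-1)^t(P_{C_t}-P_{C_{t-1}})=(-1)^pI+2\sum_{t=0}^{p-1}(-1)^tP_{C_t}.$$
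The differences are mutually orthogonal projections with sum $I$. Hence $V_{\mathcal C}$ is a self-adjoint unitary operator, and it fixes the constants.

Let $\mathcal N$ consist of the subsets whose size lies outside $[p/4,3p/4]$. Chebyshev's inequality gives $|\mathcal N|\le4\cdot2^p/p$. Put $\varepsilon=p^{-1/6}$, with $p$ so large that $3\varepsilon<1$, and define
$$\Psi(S)=(1-3\varepsilon)\,\mathbb E_{\mathcal C}[V_{\mathcal C}SV_{\mathcal C}]+\frac{\varepsilon}{2^p}\sum_{B\subseteq[p]}P_BSP_B+\frac\varepsilon{|\mathcal N|}\sum_{B\in\mathcal N}P_BSP_B.$$
For positive $S$, we have $\operatorname{tr}\Psi(S)\le(1-\varepsilon)\operatorname{tr}S$. With $S_0$ as in Proposition 4.1, the operator $R=\sum_{n\ge0}\Psi^n(S_0)$ is trace class, and its null space consists of the constants. Since $\Psi(R)\le R$, every $g$ with $|g|_R\le1$ satisfies
$$\mathbb E_{\mathcal C}|V_{\mathcal C}g|_R^2\le\frac1{1-3\varepsilon},\qquad\sum_B|P_Bg|_R^2\le\frac{2^p}\varepsilon,\qquad\sum_{B\in\mathcal N}|P_Bg|_R^2\le\frac{4\cdot2^p}{p\varepsilon}.\tag{5.1}$$
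By Stirling's formula, $2^p/(p\varepsilon)=O(w_pp^{-1/3})$. Thus $|P_Ag|_R^2=o(w_p)$ for $A\in\mathcal N$.

Now let $A\notin\mathcal N$ have size $s$. The chain passes through $A$ with probability $1/\binom ps\ge1/w_p$. By Jensen's inequality and (5.1), the operator $\overline V=\mathbb E[V_{\mathcal C}\mid C_s=A]$ satisfies $|\overline Vg|_R^2\le w_p/(1-3\varepsilon)$. Moreover,
$$\overline V=2(-1)^sP_A+(-1)^pI+2P_\emptyset+2\sum_{0<t<p,\ t\ne s}(-1)^t\,\overline P_t,$$
where $\overline P_t$ is the average of $P_B$ over the $N_t$ sets of size $t$ that are comparable with $A$. Here $N_t=\binom st$ for $t<s$, and $N_t=\binom{p-s}{t-s}$ for $t>s$.

The elementary bound $\sum_{0<t<n}\binom nt^{-1}\le4/n$ gives $\sum_tN_t^{-1}\le32/p$. By the Cauchy–Schwarz inequality and (5.1),
$$\sum_t|\overline P_tg|_R\le\Big(\frac{32\cdot2^p}{p\varepsilon}\Big)^{1/2}=O(p^{-1/6})\sqrt{w_p}.$$
Since $|P_\emptyset g|_R=0$, the triangle inequality yields
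$$2|P_Ag|_R\le\big(1+O(p^{-1/6})\big)\sqrt{w_p}.$$
The implied constants are absolute, and Lemma 2.4 completes the proof. ∎

## 6. Examples

We give one family of laws for which unused inputs can be recognized exactly, and one explicit family for which they cannot.

### 6.1. Correlated Gaussian inputs

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular, as in the portfolio model of [12, Section 5.2]. Let $J_n$ be the projection onto the $n$th Wiener chaos. Its rank grows polynomially in $n$, and it commutes with every $P_A$ [10, Chapter 4].

For $0<t<1$, the operator $R=\sum_{n\ge1}t^nJ_n$ therefore satisfies Lemma 2.4 with $c_A=1$ and $R_A=P_AR$. By Mehler's formula, the kernels are
$$k_A(x,y)=(1-t^2)^{-|A|/2}\exp\left(\frac{2t\,x^\top\Sigma_A^{-1}y-t^2\big(x^\top\Sigma_A^{-1}x+y^\top\Sigma_A^{-1}y\big)}{2(1-t^2)}\right),$$
where $\Sigma_A$ is the covariance matrix of $X_A$.

With these kernels, every unused group has total index zero. With augmented Gaussian kernels, Theorem 3.1 gives the worst-case value one to each input that is correlated with another.

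This exact solution is unstable. By Theorem 4.5, every neighborhood of a Gaussian density in $\mathcal D$ contains densities for which the optimal bound is $(1-2/p)^2$. This is so even when $\Sigma=I$.

### 6.2. A polynomial density on the cube

Let $X$ have density $(1+\theta x_1x_2x_3)/8$ on $[-1,1]^3$, with $0<|\theta|\le1$. We show that no admissible family gives total index zero to every unused input.

Suppose that one does. By Lemmas 2.3 and 2.5 with $\lambda=1$, we have $URU\le R$ for $R=R_{[3]}$ and each $U=2P_{\sim i}-I$. Conjugating by $U$ gives equality. Hence $R$ commutes with the self-adjoint operator $H=P_{\{1,3\}}P_{\{2,3\}}P_{\{1,3\}}$. The eigenspaces of $R$ for nonzero eigenvalues are finite-dimensional, so they are spanned by eigenvectors of $H$.

Direct integration gives $\mathbb E[X_1\mid X_2,X_3]=\theta X_2X_3/3$, and similarly for $X_2$. Therefore
$$H\big(x_1\varphi(x_3)\big)=(\theta x_3/3)^2\,x_1\varphi(x_3).$$
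The closed subspace of functions $x_1\varphi(x_3)$ reduces $H$ and contains no eigenvector of $H$. It is thus orthogonal to every eigenvector of $H$. It follows that $Rx_1=0$, which contradicts Lemma 2.3(a).

## 7. Conclusions

Monotonicity places the HSIC indices in $[0,1]$, but it limits their ability to recognize unused inputs. Among kernels with integrable diagonal that detect dependence, the best bound on the total index of an unused input that can be approached for every input law is $(1-2/p)^2$. This equals $1/9$ for three inputs and $0.64$ for ten. A generic smooth density is a worst case.

The scope of these results has three limits. First, they concern the worst model, and do not say that the indices misrank the inputs of any particular simulator. Second, genericity is meant in the sense of Baire category on $\mathbb R^p$, and our proof perturbs the tails. We have not determined $c^*$ for smooth positive densities on a compact cube, where Section 6.2 shows only that a share of one need not be attained. Third, the kernels of Proposition 4.1 and Theorem 5.1 require the joint input law and may be unbounded. The impossibility statements cover bounded kernels, but we do not know whether bounded kernels can approach the same constants.
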